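\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}

\title{A Direct Proof of Accuracy for Differentially Private Relaxed Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the accuracy theorem of Aydore et al.\ for the Relaxed Adaptive Projection mechanism. The original proof discretizes the relaxed domain and then invokes the accuracy theorem for the unrelaxed projection mechanism. We need neither step. We compare the loss of the output with that of a random subsample, and take a union bound over the corners of a cube. The resulting bound has explicit constants and is free of the logarithmic factors in the order of the queries and the size of the synthetic dataset. The published statement needs a missing pair of parentheses and two mild conditions on its parameters, and we show that it is false without them.
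\end{abstract}

\section{Introduction}

A common task in private data analysis is to publish many marginals of a sensitive dataset. Independent Gaussian noise makes the answers private, but its scale grows with the number of queries. The \emph{projection mechanism} of Nikolov, Talwar, and Zhang \cite{NTZ} removes much of this noise by a least squares fit. Aydore et al.\ \cite{RAP} made the fit practical in their Relaxed Adaptive Projection (RAP) mechanism, which searches over datasets consisting of a fixed number $n'$ of real valued rows.

Their accuracy theorem \cite[Theorem 4.1]{RAP} concerns one round of RAP in which all queries are measured and the fit is computed exactly. For $k$-way product queries on $n$ records with $d'$ binary coordinates, it bounds the root mean squared error, with probability $1-\beta$, by
\begin{equation}\label{eq:old}
O\left(\frac{\big[\big(d'(\log k+\log n')+\log(1/\beta)\big)\ln(1/\delta)\big]^{1/4}}{\sqrt{\epsilon n}}+\frac{\sqrt{\log k}}{\sqrt{n'}}\right).
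\end{equation}
This is the expression that their proof arrives at. Their printed statement omits the parentheses that make $\ln(1/\delta)$ multiply the whole sum. The bound also tacitly requires $\epsilon=O(\ln(1/\delta))$ and $kn'\geq2$. Theorem \ref{thm:lower} shows that none of these three corrections can be avoided.

The usual analysis of projection does not immediately cover this mechanism, for two reasons. The answer vectors of $n'$-row datasets form a set that need not be convex or contain the true answers. Also, there are infinitely many possible rows. The proof in \cite{RAP} therefore proceeds by reduction. It lays a grid over the relaxed domain, applies the theorem of \cite{NTZ} to the grid, and bounds the effect of rounding on two auxiliary minimizers. It then returns to $n'$ rows using a sampling lemma from \cite{BLR}, and finally tunes the grid spacing.

\subsection{Our Contributions}

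We analyze the output of the mechanism directly, and remove each obstacle with one observation. First, the output fits the noisy answers at least as well as a random $n'$-row subsample of the private data. The expected loss of that subsample is the loss of the true answers plus a variance. Second, the correlation between the noise and the answers of a single row is affine in each coordinate of the row. It is therefore largest at one of the $2^{d'}$ corners of the cube, whatever the values of $k$ and $n'$.

A union bound then finishes the proof. There is no grid, no auxiliary minimizer, and no parameter to tune. The only outside result used is the tail bound for a single Gaussian variable, so the argument also replaces the results that \cite{RAP} imports from \cite{NTZ} and \cite{BLR}. For $\epsilon=O(\ln(1/\delta))$ it gives error
\[
O\left(\frac{\big[(d'+\ln(1/\beta))\ln(1/\delta)\big]^{1/4}}{\sqrt{\epsilon n}}+\frac{1}{\sqrt{n'}}\right),
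\]
and the second term is absent when $k=1$. This implies \eqref{eq:old}. Theorem \ref{thm:main} states a version that holds for every $\epsilon>0$.

Comparing losses also settles a point that the reduction leaves implicit. Its sampling step shows that \emph{some} $n'$-row dataset is accurate, whereas the theorem concerns the one that the mechanism selects.

\subsection{Additional Related Work}

Each of our ingredients is classical. Our contribution is to combine them so that the reduction becomes unnecessary. Bounding the error of least squares by its correlation with the noise is standard in statistics, and was applied to query release in \cite{NTZ}. The closest argument to ours is that of Dwork, Nikolov, and Talwar \cite[Theorem 3.4 and Lemma 4.1]{DNT}. They project approximately onto a convex relaxation containing the true answers, carry the excess loss through the same inequality, and bound a Gaussian supremum using extreme points.

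The subsampling calculation is Maurey's empirical method \cite{Pisier}. Its use on a quadratic loss is familiar from work on aggregation; see Bellec \cite[Section 2.1]{Bellec}. Blum, Ligett, and Roth \cite{BLR} used subsampling to show that small synthetic datasets exist. That a multilinear function on a cube attains its maximum at a corner is folklore. The related view of a relaxed row as a product distribution appears in \cite{LVW,MPSM}.

Among later papers, Avent and Korolova \cite{AK} extend RAP to threshold queries and evaluate it empirically. Liu et al.\ \cite[Theorem A.1]{GSD} give an analogue of \eqref{eq:old} for discrete synthetic datasets, again starting from the guarantee of \cite{NTZ}. We know of no earlier direct proof for the relaxed mechanism.

\section{Preliminaries}

\subsection{Product Queries and Relaxed Datasets}

Records have finitely many categorical features. We identify each record with its one-hot encoding, so the data domain is a set $\cX\subseteq\{0,1\}^{d'}$ and the private dataset is some $D\in\cX^n$.

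\begin{definition}[Relaxed Domain]
A \emph{relaxed domain} is a closed convex set $\cX^r$ with $\cX\subseteq\cX^r\subseteq[-1,1]^{d'}$.
\end{definition}

This covers all three choices in \cite{RAP}: the cubes $[0,1]^{d'}$ and $[-1,1]^{d'}$, and the product of one probability simplex per feature.

\begin{definition}[Product Query \cite{RAP}]
A \emph{$k$-way product query} is a function $x\mapsto\prod_{j\in J}x_j$ on $[-1,1]^{d'}$, where $J$ is a set of $k$ coordinates. Its value on a dataset is its average over the rows.
\end{definition}

We write $q=(q_1,\ldots,q_m)$ for a vector of $m$ such queries, and measure the error of a relaxed dataset $D'$ by
\[
\err(D')=\sqrt{\tfrac1m\|q(D')-q(D)\|_2^2}.
\]

\subsection{Privacy Parameters and Gaussian Noise}

Given $\epsilon>0$ and $\delta\in(0,1)$, RAP defines $\rho>0$ and a noise variance $\sigma^2$ by
\begin{equation}\label{eq:params}
\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)},\qquad \sigma^2=\frac{m}{2\rho n^2}.
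\end{equation}
These choices make the noisy answers $(\epsilon,\delta)$-differentially private \cite{BS}, though our proofs do not use that fact. We do use the standard tail bound: a centered Gaussian $W$ of variance at most $s^2$ satisfies $\Pr[W>t]\leq e^{-t^2/(2s^2)}$ for all $t>0$.

\section{Accuracy of the Relaxed Projection Mechanism}

The accuracy theorem concerns RAP with $T=1$ round and $K=m$ queries per round, with the projection solved exactly. The mechanism then has two steps:
\begin{enumerate}
\item Draw $z\sim N(0,\sigma^2I_m)$ and set $\hat a=q(D)+z$.
\item Output any $D'\in(\cX^r)^{n'}$ that minimizes $\|q(D')-\hat a\|_2^2$.
\end{enumerate}
A minimizer exists by compactness.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $\delta,\beta\in(0,1)$, and $n'\geq1$. Let $q$ be any vector of $m$ $k$-way product queries, and put $\kappa=0$ if $k=1$ and $\kappa=1$ if $k\geq2$. For every $D\in\cX^n$, with probability at least $1-\beta$ over $z$, every minimizer $D'$ satisfies
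\[
\err(D')\leq
3\,\frac{\big[(d'+\ln(1/\beta))(\epsilon+\ln(1/\delta))\big]^{1/4}}{\sqrt{\epsilon n}}
+\frac{\kappa}{2\sqrt{n'}}.
\]
\end{theorem}
Appendix \ref{app:main} contains the whole proof.

To recover \eqref{eq:old}, note that $\kappa\leq\sqrt{\log_2k}$, that $d'\leq d'(\log_2k+\log_2n')$ when $kn'\geq2$, and that $\epsilon+\ln(1/\delta)=O(\ln(1/\delta))$ when $\epsilon=O(\ln(1/\delta))$.

\paragraph{Inexact Projections and Other Queries}
If the loss of $D'$ exceeds the minimum by at most $m\tau$, the same proof applies, with $\tau$ added to the bound on $\err(D')^2$. If $\cX^r\subseteq[0,1]^{d'}$, it also applies to the multilinear extensions of arbitrary queries $\{0,1\}^{d'}\to[0,1]$, including threshold queries. One takes $\kappa=1$ and uses the corners $\{0,1\}^{d'}$.

\paragraph{Why the Published Statement Needs Correcting}
The next result plays no part in the proof of Theorem \ref{thm:main}. Its purpose is to justify our reading of \eqref{eq:old}.

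\begin{theorem}\label{thm:lower}
Suppose that $2\rho n^2\leq m$. For any $k,n'\geq1$ and any relaxed domain for $m+k-1$ binary features (so that $d'=2(m+k-1)$), there are $m$ distinct $k$-way product queries and a dataset of size $n$ for which $\Pr[\err(D')\geq1/6]>1/6$.
\end{theorem}
The proof is in Appendix \ref{app:lower}.

Fix $\beta=1/6$ and let $m\to\infty$. By \eqref{eq:params}, $\rho\leq\min\{\epsilon,\epsilon^2/(4\ln(1/\delta))\}$, so $2\rho n^2\leq m$ in each setting below. In each, the proposed bound tends to zero and is therefore false.
\begin{enumerate}
\item \emph{The parentheses.} Take $k=2$, $n=n'=m$, $\epsilon=1$, and $\delta=e^{-m}$. With the printed numerator $(d'(\log k+\log n')+\log(1/\beta)\ln(1/\delta))^{1/4}$, the bound is $O((\log m/m)^{1/4})$.
\item \emph{Unrestricted $\epsilon$.} Take $k=n=2$, $n'=m$, $\epsilon=m/8$, and $\delta=1/4$. Then \eqref{eq:old} is $O((\log m/m)^{1/4})$.
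\item \emph{The case $k=n'=1$.} Take $m=n^2$, $\epsilon=1$, and $\delta=1/e$. The term containing $d'$ vanishes, and \eqref{eq:old} is $O(1/\sqrt n)$.
\end{enumerate}

\section{Conclusion}

The accuracy of relaxed projection follows from one comparison of losses and one union bound. Limiting the output to $n'$ rows adds a sampling variance of at most $1/(4n')$ to the bound on the squared error. Allowing fractional rows requires no discretization, because product queries are multilinear.

\begin{thebibliography}{99}

\bibitem{AK} B.~Avent and A.~Korolova. Pushing the boundaries of private, large-scale query answering. arXiv:2302.04833, 2023.

\bibitem{RAP} S.~Aydore, W.~Brown, M.~Kearns, K.~Kenthapadi, L.~Melis, A.~Roth, and A.~Siva. Differentially private query release through adaptive projection. ICML, 2021. arXiv:2103.06641.

\bibitem{Bellec} P.~C.~Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. arXiv:1705.10696, 2017.

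\bibitem{BLR} A.~Blum, K.~Ligett, and A.~Roth. A learning theory approach to non-interactive database privacy. STOC, 2008.

\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

\bibitem{DNT} C.~Dwork, A.~Nikolov, and K.~Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. arXiv:1308.1385, 2013.

\bibitem{GSD} T.~Liu, J.~Tang, G.~Vietri, and Z.~S.~Wu. Generating private synthetic data with genetic algorithms. arXiv:2306.03257, 2023.

\bibitem{LVW} T.~Liu, G.~Vietri, and Z.~S.~Wu. Iterative methods for private synthetic data: unifying framework and new methods. arXiv:2106.07153, 2021.

\bibitem{MPSM} R.~McKenna, S.~Pradhan, D.~Sheldon, and G.~Miklau. Relaxed marginal consistency for differentially private query answering. arXiv:2109.06153, 2021.

\bibitem{NTZ} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013. arXiv:1212.0297.

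\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $a=q(D)$ and fix the noise $z$. If $k\geq2$, let $S$ consist of $n'$ rows drawn independently and uniformly from $D$. If $k=1$, the queries are linear, and we let $S$ consist of $n'$ copies of the mean row of $D$. In both cases $S\in(\cX^r)^{n'}$, and $q_i(S)$ has mean $a_i$ and variance $\kappa a_i(1-a_i)/n'\leq\kappa/(4n')$. Since $D'$ is a minimizer,
\begin{equation}\label{eq:compare}
\|q(D')-a-z\|_2^2\;\leq\;\E_S\|q(S)-a-z\|_2^2\;\leq\;\|z\|_2^2+\frac{\kappa m}{4n'}.
\end{equation}

Let $f(x)=\frac1m\langle z,q(x)-a\rangle$. This function is affine in each coordinate of $x$. Starting from any $x\in[-1,1]^{d'}$, we can therefore move the coordinates to $\pm1$, one at a time, without decreasing $f$. Expanding the left side of \eqref{eq:compare}, cancelling $\|z\|_2^2$, and dividing by $m$ gives
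\begin{equation}\label{eq:corner}
\err(D')^2\;\leq\;\frac{2}{n'}\sum_{x\in D'}f(x)+\frac{\kappa}{4n'}
\;\leq\;2\max_{v\in\{-1,1\}^{d'}}f(v)+\frac{\kappa}{4n'}.
\end{equation}

Now let $z$ be random. For each corner $v$, the entries of $q(v)-a$ lie in $[-2,2]$, so $f(v)$ is a centered Gaussian of variance at most $4\sigma^2/m=2/(\rho n^2)$. By a union bound,
\[
\Pr\Big[\max_v f(v)>t\Big]\leq2^{d'}e^{-\rho n^2t^2/4}\leq\beta
\qquad\text{for}\qquad
t=\frac2n\sqrt{\frac{d'+\ln(1/\beta)}{\rho}}.
\]
Outside this event, \eqref{eq:corner} gives $\err(D')\leq\sqrt{2t}+\kappa/(2\sqrt{n'})$. Finally, with $L=\ln(1/\delta)$, equation \eqref{eq:params} gives $\sqrt\rho=\sqrt{\epsilon+L}-\sqrt L\geq\epsilon/(2\sqrt{\epsilon+L})$. Substituting this into $t$ proves the theorem, with constant $\sqrt8<3$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
We use the standard reduction from estimation to testing one bit at a time, known as Assouad's method. For $u\in\{0,1\}^m$, let $D_u$ consist of $n$ copies of the record whose first $m$ features are $u$ and whose last $k-1$ features equal $1$. For $i\leq m$, let $q_i$ be the product query asking whether feature $i$ and the last $k-1$ features all equal $1$. Then $q(D_u)=u$, so $\hat a=u+z$. The hypothesis says that $\sigma\geq1$.

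Choose $u$ uniformly, and guess that $u_i=1$ exactly when $q_i(D')\geq1/2$. The guess depends on the data only through $\hat a$, whose other coordinates are independent of $(u_i,z_i)$. It is thus a possibly randomized test between $N(0,\sigma^2)$ and $N(1,\sigma^2)$ with equal priors. The best such test thresholds at $1/2$, so the guess is wrong with probability at least $\Pr[N(0,1)>1/2]>0.3$.

Let $F$ be the fraction of wrong guesses. By averaging, some fixed $u$ has $\E F>0.3$. Since $F\leq1$, for this $u$ we have $\Pr[F\geq1/9]\geq\E F-1/9>1/6$. Each wrong guess implies $|q_i(D')-u_i|\geq1/2$, so on this event $\err(D')\geq\sqrt F/2\geq1/6$.
\end{proof}

\end{document}
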